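\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Bodies of Negative Resistance\\ in a Medium with Thermal Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rarefied media in $\mathbb R^d$, $d\ge2$, in which no
elastically reflecting body has negative resistance at any constant velocity.
The distribution of particle velocities has finite second moment, and either has
a density or is spherically symmetric with no particles at rest. Bodies are
piecewise smooth and need not be convex or connected. The resistance is always
non-negative if and only if the distribution is the projection of a spherically
symmetric distribution in $\mathbb R^{d+1}$. In any other spherically symmetric
medium, at each sufficiently high speed, suitable long connected bodies of fixed
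width receive a thrust of the order of their length. In an isotropic gas of
particles of equal speed, thrust is possible exactly when the body is faster than
the particles. By contrast, the known list of five types of planar convex
axisymmetric minimizers remains valid in every spherically symmetric medium.
\end{abstract}

\section{Introduction}

Newton's problem of minimal resistance concerns a convex body that travels
through a cloud of resting, non-interacting particles and reflects them
elastically. Each particle that is set in motion takes energy from the body, so
the resistance is non-negative for any shape. Once convexity is abandoned this
bound is the best possible: in three dimensions there are bodies of zero
resistance \cite{AP}. Surveys of the subject are given in \cite{B,P1}.

Plakhov and Torres \cite{PT1} brought thermal motion into the problem. They
assumed that the density of particle velocities is (i) spherically symmetric and
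(ii) a continuous decreasing function of the speed, with finite second moment,
and described four types of optimal convex axisymmetric bodies in the plane. In
\cite{PT2}, under a stronger form of (ii), they gave full proofs, found a fifth
type, and treated higher dimensions.

Moving particles have energy of their own, and so even the sign of the
resistance is now in question. We call a medium \emph{passive} if every body has
non-negative resistance in it at every velocity, and we ask how far (i) and (ii)
can be weakened. We consider distributions of finite second moment that either
have a density or are spherically symmetric with no particles at rest.

For convex bodies monotonicity can be dropped altogether: spherical symmetry
alone gives positive resistance and the same five planar types. For general
bodies there is an exact limit. A spherically symmetric density in $\mathbb R^d$
is non-increasing precisely when it is the projection of a spherically symmetric
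distribution in $\mathbb R^{d+2}$. Our main result says that a medium is passive
precisely when it is such a projection from $\mathbb R^{d+1}$. In all other
spherically symmetric media, at each sufficiently high speed, the infimum of
resistance over connected bodies of fixed width and height $h$ is negative and of
order $h$ as $h\to\infty$. Disconnected bodies are used only to prove that
spherical symmetry is necessary when $d=2$.

Several ideas come from earlier work. That monotonicity forbids the extraction of
energy by a measure-preserving motion is the principle behind Gardner's theorem
\cite{G} and the theory of passive states \cite{GP}, whose terminology we borrow.
A mirror body is a restricted device, since its action on a particle does not
depend on the relative speed, and this is why the criterion here is different.
The drift of a body in an \emph{anisotropic} granular gas was studied in
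\cite{BV}. Reflectors that exchange narrow beams were built by Plakhov
\cite{P1,P2} and, from conics with a focus at a small opening, by Angel, Burdzy
and Sheffield \cite{ABS}. In the plane, the density theorem of \cite{P2} could
replace our construction. We give a direct one that works in every dimension.
We know of no earlier example of negative resistance in an isotropic medium in
this model, nor of a description of the media that exclude it.

Section~\ref{sec:2} contains the formulas for resistance, and
section~\ref{sec:3} deals with convex bodies. A hollow that produces thrust is
constructed in section~\ref{sec:4}. The main theorem is proved in
section~\ref{sec:5}, and two special cases are worked out in section~\ref{sec:6}.

\section{Calculation of Resistance for a General Body}
\label{sec:2}

Let $d\ge2$. A \emph{medium} is a nonzero finite measure $\rho$ on $\mathbb R^d$,
the distribution of mass over velocities $\xi$, such that
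$\int|\xi|^2d\rho<\infty$ and at least one of the following holds:

1) $\rho$ has a density $f$;

2) $\rho$ is spherically symmetric and $\rho(\{0\})=0$.

\noindent
In the second case the medium is called \emph{isotropic}. A \emph{body} is a
compact set with piecewise smooth boundary that is the closure of its interior.

Let a body $\mathcal B$ move with constant velocity $U=Ve$, where $V>0$ and
$|e|=1$. The direction of a particle relative to the body is
$w=(\xi-U)/|\xi-U|$. Put $s=-(w|e)$, where $(\cdot|\cdot)$ is the scalar product.
The image of the measure $|\xi-U|^2d\rho$ under $\xi\mapsto w$ has a density
$F\in L^1(S^{d-1})$. Indeed, in case 1),
\begin{equation}\label{F1}
F(w)=\int_0^\infty f(U+rw)\,r^{d+1}dr .
\end{equation}
In case 2), let $\kappa$ be the distribution of the speed $a=|\xi|$, and put
$$
z=Vs,\qquad y=V\sqrt{1-s^2},\qquad Q=\sqrt{a^2-y^2}.
$$
Since $|U+rw|^2=(r-z)^2+y^2$, the line $U+rw$ meets the sphere $|\xi|=a$ at
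$r=z\pm Q$, where the derivative of $|U+rw|$ in $r$ is $\pm Q/a$. Hence $F$
depends on $s$ only and, with $c_d=1/|S^{d-1}|$,
\begin{equation}\label{F2}
F=F_V(s)=c_d\int_{a>y}\frac{(z+Q)_+^{d+1}+(z-Q)_+^{d+1}}{Q}\;a^{2-d}\,d\kappa(a).
\end{equation}
In the same way, the projection of an isotropic $\rho$ on $\mathbb R^{d-1}$ has,
at distance $y$ from the origin, the density
\begin{equation}\label{m}
m(y)=2c_d\int_{a>y}Q^{-1}a^{2-d}\,d\kappa(a).
\end{equation}
We shall also use the function $G_V(s)=F_V(s)-F_V(-s)$.

Take a convex body $\mathcal C\supset\mathcal B$ with outer normal $n_x$. The
pairs $(x,w)\in\partial\mathcal C\times S^{d-1}$ with $(w|n_x)<0$ carry the
measure $d\mu=|(w|n_x)|\,dx\,dw$. We use the standard facts on billiards
\cite{P1,T}: almost every particle leaves $\mathcal C$ after finitely many
reflections, with a direction $w^+$, and the map from entrance to exit takes
$\mu$ to the analogous measure on outgoing pairs. In particular, $w$ and $w^+$
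have the same distribution with respect to $\mu$. The force on the body is
$\int F(w)(w-w^+)\,d\mu$. The \emph{resistance} is its component along $-e$,
\begin{equation}\label{R}
R(\mathcal B,U)=\int F(w)\,(s-s^+)\,d\mu,\qquad s^+=-(w^+|e).
\end{equation}
It does not depend on $\mathcal C$. For convex bodies it is twice the value used
in \cite{PT1}.

Let $\Pi_h=[-1,1]^{d-1}\times[0,h]$. Denote by $\mathcal K(h)$ the class of
connected bodies of height $h$ that lie in $\Pi_h$, contain a horizontal section
of $\Pi_h$, and are symmetric with respect to the $d$th coordinate axis. For
$d=2$ its convex members are the bodies of \cite{PT1}. Put
$$
\mathrm R(V,h)=\inf_{\mathcal B\in\mathcal K(h)}R(\mathcal B,Ve_d).
$$
Taking $\mathcal C=\Pi_h$ in (\ref{R}) gives
\begin{equation}\label{low}
\mathrm R(V,h)\ge-2\,|\partial\Pi_h|\int|\xi-Ve_d|^2d\rho\ge-Ch\qquad(h\ge1),
\end{equation}
with $C$ independent of $h$.

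The next lemma is the rearrangement principle of \cite{G} in our setting.

\begin{lemma}\label{mono}
If $\rho$ is isotropic and $F_V$ is non-decreasing on $(-1,1)$, then every body
has non-negative resistance at speed $V$.
\end{lemma}

\begin{proof}
The function $\Phi(s)=\int_{-1}^sF_V$ is convex, so
$F_V(s)(s-s^+)\ge\Phi(s)-\Phi(s^+)$. It is $\mu$-integrable because
$0\le\Phi\le2F_V$. As $s$ and $s^+$ are equally distributed, the right hand side
has zero integral.
\end{proof}

\section{Convex Bodies in an Isotropic Medium}
\label{sec:3}

\begin{theorem}\label{convex}
In an isotropic medium every convex body has positive resistance at every
$U\ne0$. If $d=2$, then for all $V,h>0$ the minimum over the convex bodies of
$\mathcal K(h)$ is attained at a polygon of one of five types, described from
front to rear: a trapezium; a triangle; a triangle and a trapezium; two
triangles; a triangle, a trapezium and a triangle.
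\end{theorem}

\begin{proof}
The function $g(t)=\int(t-\xi_1)_+^2\,d\rho$ is $C^1$, convex and non-decreasing,
and $g'(0)>0$. For a convex body
$$
R(\mathcal B,U)=2\int_{\partial\mathcal B}(n_x|e)\,g\bigl(V(n_x|e)\bigr)\,dx .
$$
Since $\int n_x\,dx=0$, we may replace $g$ by $g-g(0)$, which shows that $R>0$.

Let $d=2$. We follow the reduction of \cite{PT1,PT2}. If $u_\pm(t)\ge0$ are the
slopes of the front and the rear at distance $t$ from the axis, then
$\int_0^1(u_++u_-)\,dt\le h$ and
$$
\frac R4=\int_0^1\bigl(p_+(u_+)+p_-(u_-)\bigr)dt,\qquad
p_\pm(u)=\pm g(\pm Vc),\quad c=\frac1{\sqrt{1+u^2}} .
$$
Each $p_\pm$ is $C^1$, non-increasing, and strictly greater than its finite limit
at infinity. Its convex envelope $\bar p_\pm$ therefore has negative derivative,
and each value $\bar p_\pm(h_\pm)$ is attained by a convex profile of height
$h_\pm$ with at most two slopes \cite[Lemma~4]{PT2}. By Jensen's inequality it
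remains to minimize $\bar p_+(h_+)+\bar p_-(h_-)$ subject to $h_++h_-=h$.

The quotient $g'(t)/t=2\int(1-\xi_1/t)_+d\rho$, $t>0$, is the value at $1/t$ of
an even convex function, so it is non-increasing. For $0<u<1$ we have $2c^2>1$,
and hence
$$
p_+(0)-p_+(u)\le Vg'(Vc)\,\frac{1-c^2}{2c}<Vg'(Vc)\,c\,(1-c^2)=-u\,p_+'(u).
$$
Thus $(p_+(0)-p_+(u))/u$ increases on $(0,1)$ and attains its maximum $B_+$ at
some $u^0\ge1$. On $[1,\infty)$ the function $c(u)$ is convex, and so is $p_+$.
Consequently $\bar p_+$ is linear with slope $-B_+$ on $[0,u^0]$ and equals $p_+$
afterwards. An optimal front is a trapezium if $0<h_+<u^0$ and a triangle if
$h_+\ge u^0$.

The quotient $(p_-(0)-p_-(u))/u$ tends to zero as $u\to0$ and as $u\to\infty$, so
it also attains its maximum $B_->0$, and $\bar p_-'\ge-B_-$. The function
$p_+-p_-=\rho(\mathbb R^2)V^2c^2+\mathrm{const}$ is strictly decreasing, whence
$B_+>B_-$. If $h_+<u^0$ and $h_->0$, moving some height from the rear to the
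front lowers the resistance. So at the minimum either $h_-=0$ or $h_+\ge u^0$.
Since the rear has at most two slopes, this gives the five types.
\end{proof}

\section{Construction of a Hollow with Negative Resistance}
\label{sec:4}

In this section $\rho$ is isotropic. A flat wall parallel to $e$ has $s^+=s$ and
contributes nothing to (\ref{R}). We shall carve in it a hollow that does the
same, except that it partly exchanges two short intervals of values of $s$.

\medskip\noindent\emph{The profile.}
Fix $0<s_2<s_1<1$ and put $\varphi_i=\arccos s_i$. In a half-plane with points
$X=(X_1,X_2)$, $X_2\ge0$, and origin $O$, consider the convex half-lens
$|X|+|X_1|\le1$. Its right arc has the polar equation $r=1/(1+\cos\varphi)$. Let
$P_1,P_2$ be the points of this arc with polar angles $\varphi_1<\varphi_2$, and
let a star denote the reflection $X_1\mapsto-X_1$. The chord from $P_1$ to
$P_2^*$ has direction $(-\cos\beta_0,\sin\beta_0)$ with $0<\beta_0<\varphi_2$.

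Take a small $\delta>0$, put $\beta=\beta_0+\delta$, and define
\begin{equation}\label{profile}
r(\varphi)=\begin{cases}
k_0/(1+\cos\varphi), & 0\le\varphi\le\varphi_0,\\
k_1/(1+\cos(\varphi+\beta)), & \varphi_0\le\varphi\le\varphi_1,\\
1/(1+\cos\varphi), & \varphi_1\le\varphi\le\varphi_2,\\
k_2/(1+\cos(\varphi-\beta)), & \varphi_2\le\varphi\le\varphi_3,\\
k_3/(1+\cos\varphi), & \varphi_3\le\varphi\le\pi/2,
\end{cases}
\end{equation}
and $r(\pi-\varphi)=r(\varphi)$. The constants are chosen as follows. Continuity
at $\varphi_1$ and $\varphi_2$ fixes $k_1$ and $k_2$. The linear function
$t(X)=X_1\sin\beta+X_2\cos\beta$ takes, on the second arc and on the mirror image
of the fourth arc, the respective values
$$
t_1(\varphi)=k_1\tan\frac{\varphi+\beta}2,\qquad
t_2(\varphi)=k_2\tan\frac{\varphi-\beta}2 .
$$
We have $t_1(\varphi_1)-t_2(\varphi_2)=|P_1P_2^*|\sin\delta$, and near
$\varphi_i$ the derivative $t_i'$ lies between positive constants independent of
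$\delta$. So the equations $t_1(\varphi_0)=t_2(\varphi_2)$ and
$t_2(\varphi_3)=t_1(\varphi_1)$ define $\varphi_0<\varphi_1$ and
$\varphi_3>\varphi_2$, both differences being of exact order $\delta$.
Continuity now fixes $k_0$ and $k_3$.

The equation $t_1(\varphi)=t_2(\varphi')$ gives a bijection
$\cos\varphi\leftrightarrow\cos\varphi'$ between $I_1=(s_1,\cos\varphi_0)$ and
$I_2=(\cos\varphi_3,s_2)$. Let $\psi$ be the odd involution of $(-1,1)$ that
exchanges $I_1$ and $I_2$ in this way and is the identity outside
$\pm(I_1\cup I_2)$. Its derivative on $I_1\cup I_2$ is bounded uniformly in
$\delta$.

\begin{lemma}\label{rays}
Let $\delta$ be small. A particle that leaves $O$ in the direction
$(\cos\varphi,\sin\varphi)$, $0<\varphi<\pi$, not towards a corner of the
profile, returns to $O$ after two reflections, in the direction
$(\cos\varphi',-\sin\varphi')$, where $\varphi'=\arccos\psi(\cos\varphi)$.
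\end{lemma}

\begin{proof}
For a unit vector $v$, a parabola $|X|-(v|X)=\mathrm{const}$ sends the rays from
$O$ into the direction $v$, and a parabola $|X|+(v|X)=\mathrm{const}$ sends the
rays of direction $v$ to $O$. The first, third and fifth arcs of (\ref{profile})
correspond to $v=(-1,0)$. From them the particle goes to the mirror image of the
point of reflection, and then to $O$. The second arc corresponds to
$v=(-\cos\beta,\sin\beta)$, along which $t$ is constant. From it the particle
goes to the mirror image of the fourth arc, at the point where
$t_2(\varphi')=t_1(\varphi)$, and then to $O$. The other cases follow by symmetry
and time reversal.

We must check that nothing obstructs these paths. The radial segments are free
because the profile is a polar graph. On each arc of (\ref{profile}) the outer
normal $X/|X|-v$ has positive first coordinate. Hence $X_2$ increases strictly
along the right half of the profile, and the horizontal chords are free.

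As $\delta\to0$, the profile tends to that of the half-lens, and the chords from
the second arc tend to $P_1P_2^*$, whose inner points are interior to the
half-lens. So these chords are free outside fixed small neighbourhoods of $P_1$
and $P_2^*$. Near $P_1$ the outer normal to the profile is close either to the
normal of the half-lens or to $P_1/|P_1|-v$. Both have negative scalar product
with $v$, uniformly for small $\delta$. Therefore $t$ is strictly monotone along
this part of the profile, and a chord meets it only once. The same argument, with
$-v$, applies near $P_2^*$.
\end{proof}

\noindent\emph{The hollow.}
Let $\nu$ be a unit vector orthogonal to $e$, let $H=\nu^\perp$, and let $D$ be
the open unit ball of $H$. Rotation of the profile about its base gives the cavity
$$
\Omega=\{\tau w:\ |w|=1,\ (w|\nu)>0,\ 0<\tau<r(\arccos s)\},\qquad s=-(w|e),
$$
which has a flat wall in $H$. We attach the neck
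$\{x+\tau\nu:\ x\in\varepsilon D,\ -\varepsilon^2\le\tau\le0\}$, whose outer end
is the opening of the hollow.

Describe a direction of entrance or exit by its projection $q\in D$ on $H$. In
these coordinates $d\mu=dx\,dq$. Write $q=(s,\eta)$ with $\eta\in\mathbb R^{d-2}$;
for $d=2$ the component $\eta$ is absent. We discard the finitely many values of
$s$ that correspond to corners. A particle starting from $O$ stays in a meridian
half-plane. By lemma~\ref{rays}, the return map of the billiard in $\Omega$ to the
flat wall is smooth near $(0,q)$ and takes this point to $(0,Tq)$, where
$$
T(s,\eta)=\Bigl(\psi(s),\ -\eta\sqrt{\tfrac{1-\psi(s)^2}{1-s^2}}\,\Bigr),
\qquad T\circ T=\mathrm{id}.
$$
The differential of the return map at $(0,q)$ thus has the block form
$\left(\begin{smallmatrix}L_q&0\\ \ast&T'(q)\end{smallmatrix}\right)$. Billiard
maps preserve the symplectic form $\sum dq_i\wedge dx_i$ \cite{T}, so
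\begin{equation}\label{L}
L_q=\bigl(T'(q)^{\top}\bigr)^{-1}=T'(Tq)^\top,\qquad L_{Tq}L_q=\mathrm{Id}.
\end{equation}

Fix $(x,q)\in D\times D$ and follow the particle that enters the opening at
$\varepsilon x-\varepsilon^2\nu$ with direction $q$. For small $\varepsilon$ it
passes the neck without reflections and comes back to $H$ at the point
$\varepsilon L_qx+O(\varepsilon^2)$, with direction $Tq+O(\varepsilon)$. Outside
a null set there are two cases.

(a) $|L_qx|<1$. The particle leaves through the neck, and $s^+\to\psi(s)$ as
$\varepsilon\to0$.

(b) $|L_qx|>1$. The particle is reflected by the flat wall, which does not change
the projection of its direction, and makes a second round. By (\ref{L}) it comes
back at $\varepsilon x+O(\varepsilon^2)$ with direction $q+O(\varepsilon)$. It
then leaves, and $s^+\to s$.

So the particles that miss the opening undo their exchange and cost nothing in
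the limit. Let $E$ be the set of pairs $(x,q)$ of case (a), and let $\lambda$ be
the image of Lebesgue measure on $E$ under $(x,q)\mapsto s$. By (\ref{L}), the map
$(x,q)\mapsto(L_qx,Tq)$ is a measure-preserving involution of $E$, so $\lambda$
is $\psi$-invariant. It is also even, by the symmetry of the cavity.

Let $\varepsilon^{d-1}\mathcal R_\varepsilon(F_V)$ be the contribution of the
opening to (\ref{R}). Dominated convergence and the two symmetries of $\lambda$
give
\begin{multline}\label{limit}
\lim_{\varepsilon\to0}\mathcal R_\varepsilon(F_V)
=\int F_V(s)\,(s-\psi(s))\,d\lambda\\
=\int_{I_1}\bigl(G_V(s)-G_V(\psi(s))\bigr)\,(s-\psi(s))\,d\lambda .
\end{multline}

\noindent\emph{The body.}
Let $e=e_d$. Scale the hollow so that its diameter is less than $1/2$. Carve
$\lfloor h\rfloor$ copies of it in each of the faces $x_1=\pm1$ of $\Pi_h$, with
openings centred at $(\pm1,0,\dots,0,j-\frac12)$, $j=1,\dots,\lfloor h\rfloor$.
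This gives a body $\mathcal B_h\in\mathcal K(h)$. Apply (\ref{R}) with
$\mathcal C=\Pi_h$. The flat parts of the lateral faces contribute zero, and on
the two horizontal faces $s^+=-s$. Hence
\begin{equation}\label{body}
R(\mathcal B_h,Ve_d)=2^d\int_{S^{d-1}}s|s|\,F_V\,dw
+\alpha\lfloor h\rfloor\,\mathcal R_\varepsilon(F_V),
\end{equation}
where $\alpha>0$ depends only on the size of the openings. This leads to

\begin{lemma}\label{thrust}
Suppose that $G_V$ is not almost everywhere equal to a non-decreasing function on
$(0,1)$. Then there are $c,C>0$, depending on $\rho$ and $V$, such that
\begin{equation}\label{linear}
-Ch\le\mathrm R(V,h)\le-ch\qquad\text{for all sufficiently large }h.
\end{equation}
\end{lemma}

\begin{proof}
Choose Lebesgue points $0<s_2<s_1<1$ of $G_V$ with $G_V(s_1)<G_V(s_2)$. The
density of $\lambda$ is bounded by a constant depending only on $d$, and
$|I_i|=O(\delta)$. Therefore $\int_{I_i}|G_V-G_V(s_i)|\,d\lambda=o(\delta)$. Since
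$\lambda$ is $\psi$-invariant and $s-\psi(s)\ge s_1-s_2$ on $I_1$, the limit
(\ref{limit}) is at most
$$
\bigl(G_V(s_1)-G_V(s_2)\bigr)(s_1-s_2)\,\lambda(I_1)+o(\delta).
$$
By (\ref{L}), $\|L_q\|\le M$ for $s\in I_1$, with $M\ge1$ independent of $\delta$.
So $E$ contains all pairs with $s\in I_1$ and $|x|<1/M$, and $\lambda(I_1)$ is at
least a positive multiple of $\delta$. Taking first $\delta$ and then
$\varepsilon$ small, we get $\mathcal R_\varepsilon(F_V)<0$. It remains to use
(\ref{body}) and (\ref{low}).
\end{proof}

\section{Description of Passive Media}
\label{sec:5}

\begin{theorem}\label{main}
For a medium $\rho$ in $\mathbb R^d$, $d\ge2$, as defined in
section~\ref{sec:2}, the following are equivalent:

{\rm(a)} $R(\mathcal B,U)\ge0$ for all bodies $\mathcal B$ and all $U\ne0$;

{\rm(b)} $\rho$ is the orthogonal projection of a finite spherically symmetric
measure on $\mathbb R^{d+1}$;

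{\rm(c)} $\rho$ is isotropic, and the function $m$ in (\ref{m}) is almost
everywhere equal to a non-increasing function.

\noindent
If $d\ge3$ or $\rho$ is isotropic, it is enough to require {\rm(a)} for connected
bodies. If $\rho$ is isotropic and {\rm(c)} fails, then (\ref{linear}) holds for
every sufficiently large $V$.
\end{theorem}

\begin{proof}
\emph{Step 1: (b) is equivalent to (c).} The uniform measure on the sphere of
radius $a$ in $\mathbb R^{d+1}$ projects on $\mathbb R^d$ to a multiple of
\begin{equation}\label{fa}
f_a(\xi)=(a^2-|\xi|^2)^{-1/2},\qquad|\xi|<a,
\end{equation}
and on $\mathbb R^{d-1}$ to the uniform measure on the ball of radius $a$. The
non-increasing radial densities are exactly the mixtures of uniform measures on
centred balls. So (b) implies (c). Conversely, under (c) some spherically
symmetric measure on $\mathbb R^{d+1}$ has the same projection on
$\mathbb R^{d-1}$ as $\rho$. Its projection on $\mathbb R^d$ equals $\rho$, since
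the two Fourier transforms are radial and agree on a line.

\smallskip
\emph{Step 2: (b) implies (a).} By lemma~\ref{mono} and linearity, it suffices to
show that $F_V$ is non-decreasing for the density (\ref{fa}). Substituting
$r=z+Q\cos\theta$ in (\ref{F1}), we find
$$
F_V(s)=\int_0^\pi(z+Q\cos\theta)_+^{d+1}\,d\theta,\qquad
z=Vs,\quad Q=\sqrt{a^2-V^2+z^2},
$$
when $a^2-V^2+z^2>0$, and $F_V(s)=0$ otherwise. If $a>V$, then $Q>|z|$, and
$z+Q\cos\theta$ has positive derivative $1+(z/Q)\cos\theta$. If $a\le V$, then
$F_V=0$ for $z\le\sqrt{V^2-a^2}$, and beyond this value $Q$ increases with $z$.
Regarded as a function of two independent variables, the integral is
non-decreasing in $z$, and it is even and convex in $Q$, hence non-decreasing in
$Q\ge0$. In both cases $F_V$ is non-decreasing.

\smallskip
\emph{Step 3: isotropic media that violate (c).} Put $k(t)=t|t|^d$. By (\ref{F2}),
$$
G_V\bigl(\sqrt{1-y^2/V^2}\bigr)
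=c_d\int_{a>y}\frac{k(z+Q)+k(z-Q)}Q\;a^{2-d}\,d\kappa(a),
$$
where $z=\sqrt{V^2-y^2}$. Fix $y>0$ with $m(y)<\infty$ and let $V\to\infty$. Then
$V^{-d-1}k(z\pm Q)$ tends to $1$ and is bounded in modulus by $(1+Q)^{d+1}$. The
function $(1+Q)^{d+1}Q^{-1}a^{2-d}$ is $\kappa$-integrable on $a>y$, because
$m(y)<\infty$ and the function is $O(a^2)$ at infinity. Therefore
$$
V^{-d-1}\,G_V\bigl(\sqrt{1-y^2/V^2}\bigr)\to m(y)\qquad\text{for almost all }y>0.
$$
If $G_V$ were non-decreasing on $(0,1)$ outside a null set for a sequence of
speeds tending to infinity, then $m$ would be non-increasing outside a null set.
So when (c) fails, lemma~\ref{thrust} applies for all large $V$, and (a) fails
for a connected body.

\smallskip
\emph{Step 4: (a) implies isotropy.} Only the case of a density $f$ has to be
considered. Fix a unit vector $n$, a disc $A\subset n^\perp$ of radius
$\varepsilon$ centred at the origin, and $b\in n^\perp$ with $|b|>2\varepsilon$.
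We use two systems of two-sided mirrors, $A$ and $A\cup(A+b+n)$.

Thicken the discs and, if $d\ge3$, join them by a thin rod. As the thickness tends
to zero, the final direction of almost every particle converges to its value for
the mirror system; note that for $d\ge3$ almost no line meets a given segment. By
dominated convergence, both systems have non-negative resistance.

A particle changes its direction only if it is reflected an odd number of times,
and then $w-w^+=2(w|n)n$. So the force on either system is $J(U)\,n$, where
$$
J(U)=2\int F(w)\,(w|n)\,|(w|n)|\,N(w)\,dw
$$
and $N(w)$ is the area, measured in $n^\perp$, of the set of incoming lines of
direction $w$ with an odd number of reflections. As $N$ is bounded, (\ref{F1}) and
the continuity of translations in $L^1((1+|\xi|^2)d\xi)$ show that $J$ is
continuous. Now $J(U)(n|U)\le0$ for all $U$, and hence $J(U)=0$ for $U\perp n$.

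For one disc, $N=|A|$. For two discs, write $w/(w|n)=\zeta+n$ with
$\zeta\in n^\perp$, and put $\chi(\zeta)=|A\cap(A+\zeta)|$. The lines that meet a
disc have area $2|A|-\chi(\zeta-b)$, and those with a second reflection have area
$\chi(\zeta+b)$. There is no third reflection. Indeed, the projections on
$n^\perp$ of three successive reflection points would be in arithmetic
progression and lie alternately in the disjoint convex sets $A$ and $A+b$. Thus
$$
N=2|A|-\chi(\zeta-b)-\chi(\zeta+b).
$$

Let $0\ne U\perp n$, and put $G(w)=F(w)-F(-w)$ and
$$
\gamma(\zeta)=(1+|\zeta|^2)^{-1-d/2}\;G\Bigl(\frac{\zeta+n}{|\zeta+n|}\Bigr).
$$
The two equalities $J(U)=0$ yield $(\gamma*\chi)(b)+(\gamma*\chi)(-b)=0$ for
$|b|>2\varepsilon$. After normalization, $\chi$ is an approximate identity as
$\varepsilon\to0$, so the integrable function $\gamma$ is odd. Since $G$ is odd as
well, $G$ is invariant under reflection in $n^\perp$. Therefore
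$\int F(w)(w|n)\,dw=0$ for all $n\perp U$, which means that the vector
$$
\int F(w)\,w\,dw=\int|\xi-U|(\xi-U)f(\xi)\,d\xi=-\nabla\Psi(U)
$$
is parallel to $U$. Here $\Psi(U)=\frac13\int(|\xi-U|^3-|\xi|^3)f(\xi)\,d\xi$,
which is finite and $C^1$ by the moment condition. It follows that $\Psi$ is
radial, and so is the distribution
$$
\Delta^2\Psi=(d^2-1)\,f*|\xi|^{-1}.
$$
Its Fourier transform is a positive multiple of $|\omega|^{1-d}\hat f(\omega)$.
Hence $\hat f$ and $f$ are radial. Together with step 3, this shows that (a)
implies (c), and proves the two additional assertions.
\end{proof}

\section{Two Special Distributions -- Exact Thresholds}
\label{sec:6}

Consider first the perturbed gaussian densities
$$
f(\xi)=(1+b|\xi|^2)\,e^{-|\xi|^2/2},\qquad b\ge0 .
$$
The monotonicity assumption of \cite{PT1} holds if and only if $b\le1/2$.
Integrating over one coordinate, we get $m(y)=\sqrt{2\pi}\,(1+b+by^2)e^{-y^2/2}$.
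By theorem~\ref{main}, in every dimension $d\ge2$ the medium is passive if and
only if $b\le1$. In particular, thrust occurs in media with a smooth, positive and
rapidly decreasing density.

When all particles have the same speed, the speeds that admit thrust can be found
exactly. Let $\theta_d$ be the root in $(1,\infty)$ of
\begin{equation}\label{theta}
\theta=(d+1)\,\frac{(\theta+1)^{d+1}-(\theta-1)^{d+1}}
{(\theta+1)^{d+1}+(\theta-1)^{d+1}} .
\end{equation}
It is unique, since the right hand side decreases from the value $d+1$. In low
dimensions,
$$
\theta_2=\sqrt{3+2\sqrt3}\approx2.54,\qquad
\theta_3=\sqrt{5+2\sqrt{10}}\approx3.37 .
$$

\begin{theorem}
Let $\rho$ be the uniform probability measure on the sphere $|\xi|=a>0$.

{\rm(a)} If $V\le a$, every body has non-negative resistance.

{\rm(b)} If $V>a$, then (\ref{linear}) holds.

{\rm(c)} If $\theta_d\,a<V_1<V_2<\infty$, then for each sufficiently large $h$ a
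single body of $\mathcal K(h)$ has negative resistance at all velocities $Ve_d$
with $V_1\le V\le V_2$.
\end{theorem}

\begin{proof}
We use (\ref{F2}) with $Q=\sqrt{a^2-V^2+z^2}$.

(a) For $V<a$ the function $F_V$ is proportional to $(z+Q)^{d+1}/Q$. Its
logarithmic derivative in $z$ is $(d+1)/Q-z/Q^2>0$. For $V=a$ it is proportional
to $z_+^d$. So lemma~\ref{mono} applies.

(b) Put $s_V=\sqrt{1-a^2/V^2}$. The function $F_V$ vanishes for $s<s_V$, is
continuous on $(s_V,1]$, and tends to infinity as $s\downarrow s_V$. On $(0,1)$ we
have $G_V=F_V$, so lemma~\ref{thrust} applies.

(c) For $s>s_V$ the derivative $F_V'(s)$ has the sign of
$$
(d+1)\,Q\,\bigl[(z+Q)^{d+1}-(z-Q)^{d+1}\bigr]
-z\,\bigl[(z+Q)^{d+1}+(z-Q)^{d+1}\bigr].
$$
At $s=1$, where $z=V$ and $Q=a$, this is negative for $V>\theta_da$, by
(\ref{theta}). By compactness there is $s_*\in(s_{V_2},1)$ such that $F_V'<0$ on
$[s_*,1]$ for all $V\in[V_1,V_2]$. Build the profile with
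$I_1,I_2\subset(s_*,1)$. The limit (\ref{limit}) is then negative for all these
$V$.

If $V'\to V$, then $F_{V'}\to F_V$ almost everywhere, and the integrals
$\int F_{V'}\,dw=V'^2+a^2$ converge to $\int F_V\,dw$. By Scheff\'e's lemma the
map $V\mapsto F_V$ is continuous in $L^1(S^{d-1})$, so the image of $[V_1,V_2]$ is
compact. The linear functionals $\mathcal R_\varepsilon$ have norm at most $2|D|$
on $L^1(S^{d-1})$. Hence the convergence in (\ref{limit}) is uniform on
$[V_1,V_2]$, and the limit is continuous in $V$. For a suitable $\varepsilon$ we
get $\max_V\mathcal R_\varepsilon(F_V)<0$. The first term in (\ref{body}) is at
most $2^d(V_2^2+a^2)$, so $\mathcal B_h$ is the required body for large $h$.
\end{proof}

\section{Conclusions and Final Remarks}

The monotonicity assumption of \cite{PT1} is not needed for the five-type list of
planar convex minimizers. For general bodies it can be weakened by exactly one
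dimension before the resistance turns into a thrust. The energy comes from the
thermal motion: the velocities of a particle before and after scattering satisfy
$|\xi^+|^2-|\xi|^2=2V|\xi-U|(s-s^+)$, so a body of negative resistance lowers the
total kinetic energy of the particles it meets. Gaussian media and their mixtures
are passive, in agreement with the second law of thermodynamics.

All our statements concern the force in uniform motion, and we have not optimized
the constants in (\ref{linear}). Two questions remain. At a single speed in an
isotropic medium, monotonicity of $F_V$ is sufficient for the absence of thrust
and monotonicity of $G_V$ is necessary; we have not given an exact criterion. We
also do not know whether an anisotropic planar medium can resist all
\emph{connected} bodies at all velocities.

\end{document}
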